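# DOUBLY EXPONENTIAL CONVERGENCE IN STOCHASTIC ROOT FINDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic bisection locates a root at a geometric rate when each noisy evaluation has the correct sign with probability $p>1/2$. It uses only that sign. We show that for smooth functions the rest of the output is worth an exponential factor. Suppose the noise is positive with probability at most $1-p$, negative with probability at most $1-p$, and otherwise arbitrary. A follow-the-leader algorithm then makes the number of correct digits grow exponentially in the number $n$ of evaluations. We find the best growth rate up to logarithmic factors in $2p-1$. We also show that the minimax mean absolute error is $(2\sqrt{p(1-p)})^{n+o(n)}$. This rate is attained without knowing $p$, and no sign-based method attains it. Finally, in the classical theory of optimal-order root finding, each arbitrarily wrong function value costs exactly two evaluations.

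## 1 INTRODUCTION

There are two classical ways to solve $g(x^*)=0$ from exact values of a monotone function $g$. Bisection reads the sign of each value and gains one binary digit per evaluation. The secant method and its relatives read the whole value and, for smooth $g$, multiply the number of correct digits by a constant $\tau\le2$ per evaluation (Traub 1964; Brent, Winograd, and Wolfe 1973; Micchelli and Miranker 1975).

In *stochastic root finding* the values are noisy, and the stochastic approximation method of Robbins and Monro (1951) typically has error of order $n^{-1/2}$. Waeber, Frazier, and Henderson (2011) proposed using instead the probabilistic bisection algorithm of Horstein (1963). They gave evidence that it converges geometrically when each sign is correct with a known probability $p>1/2$. They asked what happens when $p$ is unknown and why the residuals have such heavy tails. They also noted that the algorithm discards the magnitude of every output.

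We determine how fast a root can be found when the magnitudes are kept, $g$ is smooth, and the noise guarantees a correct sign with probability at least $p$. Write

$$q=1-p,\qquad \theta=2p-1,\qquad \rho=2\sqrt{pq},\qquad r(p)=1+p\log_2p+q\log_2q .$$

The capacity $r(p)$ is of order $\theta^2$. The table summarizes the best possible performance after $n$ evaluations.

| Criterion | Signs only | Full outputs |
|---|---|---|
| Correct digits, almost surely | at most $(r(p)+o(1))n$ | $\exp(\Lambda n)$, with $c\theta^2\le\Lambda\le C\theta^2\ln^3(2/\theta)$ |
| Mean absolute error | at least $\left(\frac{1+\rho}{2}\right)^{n+o(n)}$ | $\rho^{\,n+o(n)}$ |
| Correct digits guaranteed with $e$ wrong answers | at most linear in $n$ | of order $\tau^{\,n-2e}$ |

The error probability of a majority vote between two known alternatives also decays like $\rho^n$. On the exponential scale, then, locating the root of an unknown nonlinear function is no harder in mean than deciding one bit.

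For sign-based search, see Burnashev and Zigangirov (1974) for random errors and Rivest et al. (1980) for adversarial ones. Waeber, Frazier, and Henderson (2013) prove that probabilistic bisection converges geometrically in mean. Frazier, Henderson, and Waeber (2019) obtain a geometric rate when the probability of a correct sign is unknown but bounded away from $1/2$. They did not expect tests based on full outputs to change the order of convergence of their method. Yu, Banerjee, and Ritov (2025) obtain polynomial or geometric rates, according to the behavior of $g$ at the root. Arbitrary failures of constant probability also appear in optimization with random models (Cartis and Scheinberg 2018; Chen, Menickelly, and Scheinberg 2018). To our knowledge, no earlier work gives the optimal rates in the last column.

The algorithm scores every candidate function by its agreement with the data and evaluates next at the root of the best candidate. Its ingredients are familiar. The error recursion is the classical one for interpolation methods, and the scores adapt the generalized minimum distance decoding of Forney (1966). A cost of two symbols per error is also known for feedback codes (Ahlswede, Deppe, and Lebedev 2006). The new step is an induction over *pairs* of candidates. It shows that two high-scoring functions must agree at points that approach their roots, wherever the errors fall. All proofs are in the appendices.

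## 2 PROBLEM STATEMENT

Fix $L\ge2$ and $k\in\{2,3,\dots\}\cup\{\infty\}$. Let $\mathcal G$ be the set of $k$ times continuously differentiable functions on $[0,1]$ with

$$g(0)>0>g(1),\qquad g'\le-1,\qquad |g^{(j)}|/j!\le L^j\quad\text{for all integers }1\le j\le k .$$

Write $x(g)$ for the root of $g$. For finite $k$, let $\tau\in(1,2)$ solve $\tau^k=\tau^{k-1}+\dots+1$. For $k=\infty$, let $\tau=2$. When $k=2$, $\tau$ is the golden ratio, the order of the secant method.

The $n$th call to the oracle, at the point $X_n$, returns $Z_n=g(X_n)+\varepsilon_n$. Let $\mathscr F_{n-1}$ contain $X_n$ and everything observed before this call. We call the noise *admissible* for $p\in(1/2,1)$ if

$$\mathbb P(\varepsilon_n>0\mid\mathscr F_{n-1})\le q\qquad\text{and}\qquad\mathbb P(\varepsilon_n<0\mid\mathscr F_{n-1})\le q. \tag{1}$$

No moments are assumed, and the noise law may depend on $g$, on $X_n$, and on the past.

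Condition (1) makes the sign of $Z_n$ correct with probability at least $p$ whenever $X_n\neq x(g)$. For iid noise it is also necessary for that property. Indeed, if $g(x)=t>0$, the sign is correct with probability $\mathbb P(\varepsilon>-t)$, which decreases to $\mathbb P(\varepsilon\ge0)$ as $x$ approaches the root. The other side is symmetric. So for continuous $g$ and iid additive noise, (1) is precisely the "constant $p$" regime of probabilistic bisection.

The condition forces an atom of mass at least $\theta$ at zero. Most outputs may still be wrong, and the exact ones are not marked. Section 4.3 treats noise without an atom. Correct signs can also be likely because $g$ jumps or because the noise shrinks near the root, and we do not study those cases.

The problem thus has the following structure.

- A function $g\in\mathcal G$ with root $x^*=x(g)$ is fixed. The class is known.
- A *policy* chooses each $X_n$ from past outputs, possibly at random, and reports an estimate $\hat X_n\in[0,1]$ after $n$ calls.
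- Performance is measured by $\mathbb E|\hat X_n-x^*|$ and by the number of correct binary digits, $K_n=-\log_2|\hat X_n-x^*|$.

We count oracle calls and assume exact arithmetic. The positive constants $c,C$ depend only on $k$ and $L$ unless subscripts indicate otherwise.

## 3 FOLLOW-THE-LEADER ALGORITHM

### 3.1 Scores

The algorithm runs in stages. In stage $t$ it calls the oracle $m_t$ times at a single point $\xi_t$. It then gives each possible value $v$ of $g(\xi_t)$ a score $s_t(v)$. We require that $s_t$ take finitely many values and that

$$s_t\le M_t,\qquad s_t(v)+s_t(w)\le0\quad\text{whenever }v\ne w, \tag{2}$$

where $M_t$ is a positive nondecreasing sequence. Two scores will be used.

- The *median score*, for odd $m_t$, is $+1$ at the median of the outputs and $-1$ elsewhere. Here $M_t=1$.
- The *depth score* is $s_t(v)=m_t-2\max\{N^>(v),N^<(v)\}$, where $N^>(v)$ and $N^<(v)$ count the outputs of stage $t$ strictly above and strictly below $v$. If $v<w$ then $N^>(v)+N^<(w)\ge m_t$, so (2) holds with $M_t=m_t$.

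The total score of a candidate $h\in\mathcal G$ is $S_t(h)=\sum_{i\le t}s_i(h(\xi_i))$. A *leader* $\hat g_t$ is a maximizer of $S_t$ over $\mathcal G$. Leaders exist because $S_t$ takes finitely many values. Any universally measurable choice of leader will do, and the Jankov–von Neumann theorem supplies one.

When $m_t=1$ the two scores coincide and have a Bayesian reading. Multiply the weight of $h$ by $p$ when it matches an output and by $q$ when it does not, as probabilistic bisection does with signs. The weight is then proportional to $(p/q)^{S_t(h)/2}$. The leader is its mode, which does not depend on $p$.

### 3.2 Algorithm Description

Define a decreasing sequence by $d_0=1$ and

$$d_j=\min\Big\{(1-L^{-2})\,d_{j-1},\ \min_{2\le\nu\le\min(j,k)}2\prod_{i=j-\nu}^{j-1}(2Ld_i)\Big\}. \tag{3}$$

1. Choose any $\hat g_0\in\mathcal G$.
2. For $t=1,2,\dots$
   - (a) Choose $\xi_t\in[0,1]$ within $d_{t-1}/L$ of $x(\hat g_{t-1})$ and different from $\xi_1,\dots,\xi_{t-1}$.
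   - (b) Call the oracle $m_t$ times at $\xi_t$ and form $s_t$.
   - (c) Select a leader $\hat g_t$.
3. At any time, report the root of the most recent leader.

### 3.3 Algorithm Analysis

The results of this section all follow from one inequality, which assumes nothing about the noise.

**Theorem 1** For every sequence of outputs, every $g\in\mathcal G$, and every $t$,

$$|x(\hat g_t)-x(g)|\le\exp\big(1-c\,\tau^{S_t(g)/M_t}\big).$$

With one call per stage, the score of the true function is the number of exact outputs minus the number of wrong ones.

**Corollary 2** Take $m_t=1$. If at most $e$ of the first $n$ outputs are wrong, then

$$|\hat X_n-x^*|\le\exp(1-c\,\tau^{\,n-2e}).$$

If $\mathbb P(\varepsilon_n\ne0\mid\mathscr F_{n-1})\le q$ for all $n$, then $\liminf_n n^{-1}\ln K_n\ge\theta\ln\tau$ almost surely, and $\mathbb E|\hat X_n-x^*|\le C_p\,\rho^n/\sqrt n$.

Superlinear convergence therefore survives any fraction of wrong values below one half. Under (1), wrong values may be the large majority, and we use longer stages.

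**Theorem 3** Use the median score, with $m_t$ the least odd integer that is at least $5/\theta^2$. For every $g\in\mathcal G$ and every admissible noise, almost surely

$$\liminf_{n\to\infty}\frac{\ln K_n}{n}\ge\frac{\theta^2\ln\tau}{11}.$$

The median score ignores how decisive each stage was. The depth score retains this information, which yields the exact rate in mean.

**Theorem 4** Use the depth score with $m_t=\lceil\log_2(t+1)\rceil$. This policy does not depend on $p$. For every $p\in(1/2,1)$ and $\alpha>0$, uniformly over $g\in\mathcal G$ and admissible noise,

$$\mathbb E|\hat X_n-x^*|^\alpha\le\rho^{\,n+o(n)}.$$

Moreover, $\ln K_n\ge(\theta\ln\tau-o(1))\,n/\log_2n$ almost surely.

## 4 OPTIMALITY AND ROBUSTNESS

### 4.1 Arbitrary Policies

The next theorem gives converses to Corollary 2, Theorem 3, and Theorem 4, in that order. The policies may know $e$ and $p$.

**Theorem 5**

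(a) For every deterministic policy and all $n,e$, there are $g\in\mathcal G$ and outputs, at most $e$ of them wrong, for which $|\hat X_n-x^*|\ge\exp(-C\tau^{\max(n-2e,0)})$.

(b) Let $k$ be finite. For every policy there are $g\in\mathcal G$ and an admissible noise for which, almost surely, $\limsup_n n^{-1}\ln K_n\le C\theta^2\ln^3(2/\theta)$.

(c) For every policy, every $n$, and every $\alpha>0$, there are a linear $g\in\mathcal G$ and an iid noise with $\mathbb P(\varepsilon\ne0)=q$ for which $\mathbb E|\hat X_n-x^*|^\alpha\ge c_{p,\alpha}\,\rho^n/\sqrt n$.

By part (a) and Corollary 2, the number of evaluations needed to guarantee a small error $\eta$ despite $e$ wrong values is

$$2e+\log_\tau\ln(1/\eta)+O(1),$$

where the $O(1)$ term is uniform in $e$ and $\eta$. By part (c) and Theorem 4,

$$\lim_{n\to\infty}\Big(\inf_{\text{policies}}\ \sup_{g,\ \text{noise}}\mathbb E|\hat X_n-x^*|^\alpha\Big)^{1/n}=2\sqrt{pq}\qquad\text{for every }\alpha>0 .$$

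The limit is the same for all moments. In this model heavy tails are therefore unavoidable for any policy with fast sample paths. The worst-case moments are set by the rare runs in which half of the outputs are wrong.

### 4.2 Policies That Use Only Signs

The following bounds are versions of standard converses for the binary symmetric channel with feedback. We include them for comparison.

**Proposition 6** Let $g(x)=x^*-x$ with $x^*$ uniform on $(0,1)$. Let the noise be iid and equal to $-2,0,2$ with probabilities $q,\theta,q$. Every policy that uses only the signs of the outputs satisfies

$$\limsup_n K_n/n\le r(p)\ \text{ almost surely},\qquad\liminf_n\big(\mathbb E|\hat X_n-x^*|\big)^{1/n}\ge\tfrac12(1+\rho).$$

### 4.3 Noise Without an Atom

The sharp constants above rely on exact comparisons and on an optimization over $\mathcal G$. The doubly logarithmic cost needs neither, and it extends to systems of equations. The next result uses the backtracking idea of Feige et al. (1994). Norms are maximum norms.

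**Theorem 7** Let $g:[0,1]^d\to\mathbb R^d$ have continuous second partial derivatives bounded by $L^2$. Suppose $g(x^*)=0$ and $\|g(x)\|\ge\|x-x^*\|$ for all $x$. Let $0<\eta<1/8$. Suppose that, given the past, each coordinate of the noise exceeds $\eta$ with probability at most $q$ and is below $-\eta$ with probability at most $q$. Then for every $\delta\in(0,1)$, some policy uses

$$C_d\,\theta^{-2}\big(\ln\ln(1/\eta)+\ln(1/\delta)\big)$$

calls and returns a point within $8\eta$ of $x^*$ with probability at least $1-\delta$.

This covers, for example, a simulator with small continuous errors and occasional gross failures.

## 5 CONCLUSIONS AND OPEN PROBLEMS

For smooth functions under (1), the geometric rate of probabilistic bisection is a consequence of reading only signs. With full outputs the error falls doubly exponentially along sample paths. The mean error remains geometric, with optimal base $2\sqrt{pq}$, and not knowing $p$ leaves that base unchanged. Several questions remain.

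- Theorems 3 and 5(b) differ by a factor of order $\ln^3(2/\theta)$. We have not determined the exact almost sure order under random noise.
- We have not bounded the cost of computing a leader. Can a method as simple as that of Theorem 7 attain the sharp constants?
- Is $2\sqrt{pq}$ the optimal base for systems of equations?

## A PROOF OF THEOREM 1

Fix $t$ and put $M=M_t$. For $g,h\in\mathcal G$ and $u\le t$, define the pair score

$$\sigma_u(g,h)=\frac{S_u(g)+S_u(h)}{2M}.$$

It starts at zero. By (2), it increases by at most one per stage, and it can increase in stage $u$ only if $g(\xi_u)=h(\xi_u)$.

**Lemma 8** Let $j\ge0$ be an integer. If $\sigma_u(g,h)\ge j$ for some $u\le t$, then $|x(g)-x(h)|\le d_j$.

*Proof.* We use induction on $j$, for all pairs at once. The case $j=0$ is trivial.

Let $j\ge1$. For $1\le i\le j$, let $u_i$ be the first stage at which $\sigma(g,h)\ge i$. Since increments are at most one, we have $u_1<\dots<u_j$ and $\sigma_{u_i-1}(g,h)\ge i-1$. The points $y_i=\xi_{u_i}$ are distinct. The pair score increased in stage $u_i$, so $g(y_i)=h(y_i)$.

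Let $f=\hat g_{u_i-1}$. At time $u_i-1$, the score of $f$ is at least that of $g$ and of $h$. Hence both $\sigma_{u_i-1}(f,g)$ and $\sigma_{u_i-1}(f,h)$ are at least $i-1$. By the induction hypothesis, $x(f)$ lies within $d_{i-1}$ of both $x(g)$ and $x(h)$. Since $u_i\ge i$, step 2(a) gives

$$\max\{|y_i-x(g)|,\ |y_i-x(h)|\}\le(1+1/L)\,d_{i-1}. \tag{4}$$

We now derive the two bounds in (3). Let $v=g(y_j)=h(y_j)$. Both functions have slopes in $[-L,-1]$, so their roots lie on the same side of $y_j$, at distances in $[|v|/L,|v|]$. The smaller distance is at least $1/L$ times the larger. By (4),

$$|x(g)-x(h)|\le(1-1/L)(1+1/L)\,d_{j-1}.$$

Next let $2\le\nu\le\min(j,k)$. The function $g-h$ vanishes at $y_{j-\nu+1},\dots,y_j$. The interpolation remainder formula and (4) give

$$|x(g)-x(h)|\le|(g-h)(x(g))|\le2L^\nu\prod_{i=j-\nu+1}^{j}|x(g)-y_i|\le2\prod_{i=j-\nu}^{j-1}(2Ld_i).$$

Together these give $|x(g)-x(h)|\le d_j$. ∎

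It remains to estimate $d_j$. Put $w_j=-\ln(8L^2d_j)$. By (3), $w_j$ increases to infinity, and

$$w_j\ge w_{j-1}+\dots+w_{j-\nu}\qquad\text{for }1\le\nu\le\min(j,k).$$

Choose $j_0$ with $w_{j_0}\ge1$. Induction gives $w_{j_0+i}\ge2^{i-1}$ for $1\le i\le k$. The equation defining $\tau$ then gives $w_{j_0+i}\ge\tau^{i-1}$ for all $i\ge0$. Thus $d_j\le\exp(1-\tau^{j-j_0-1})$ for all $j\ge0$, the right side being at least one when $j<j_0$.

Finally, $\sigma_t(\hat g_t,g)\ge S_t(g)/M$. If $S_t(g)\ge0$, Lemma 8 with $j=\lfloor S_t(g)/M\rfloor$ proves the theorem with $c=\tau^{-j_0-2}$. If $S_t(g)<0$, the claimed bound exceeds one. ∎

## B CONVERGENCE RATES

*Proof of Corollary 2.* The first claim follows from $S_n(g)\ge n-2e$. Under the stochastic assumption, the martingale strong law gives $\liminf S_n(g)/n\ge\theta$, which proves the almost sure claim.

The number of wrong outputs is stochastically dominated by a binomial $(n,q)$ variable. Its probabilities satisfy

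$$\binom ne q^ep^{n-e}\le n^{-1/2}\rho^n(p/q)^{(n-2e)/2}.$$

The mean error is therefore at most $n^{-1/2}\rho^n\sum_{j\in\mathbb Z}(p/q)^{j/2}\exp(1-c\tau^j)$, and this series converges. ∎

*Proof of Theorem 3.* Write $m$ for the stage length, so $m\le7/\theta^2$. The median differs from $g(\xi_t)$ only if more than half of the errors are positive or more than half are negative. By (1) and the Azuma–Hoeffding inequality, this has conditional probability at most $2\exp(-m\theta^2/2)<1/6$. Hence $\liminf S_t(g)/t\ge2/3$ almost surely. Theorem 1 gives

$$\liminf_n n^{-1}\ln K_n\ge\frac{2\ln\tau}{3m}\ge\frac{\theta^2\ln\tau}{11}.\qquad∎$$

*Proof of Theorem 4.* Let $n_t=m_1+\dots+m_t$. Then $t=o(n_t)$ and $m_{t+1}=O(\ln n_t)$, so it suffices to prove both claims along $n=n_t$.

Let $N_i^+$ and $N_i^-$ count the positive and negative errors in stage $i$, and put $W_t=\sum_{i\le t}\max(N_i^+,N_i^-)$. Then $S_t(g)=n_t-2W_t$. For $\lambda\ge1$ we have $\lambda^{\max(N^+,N^-)}\le\lambda^{N^+}+\lambda^{N^-}$. Conditioning call by call and using (1),

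$$\mathbb E\,\lambda^{W_t}\le2^t(p+q\lambda)^{n_t}. \tag{5}$$

Taking $\lambda=p/q$ gives $\mathbb E\,\lambda^{-S_t(g)/2}\le2^t\rho^{n_t}$. By Theorem 1,

$$|\hat X_{n_t}-x^*|^\alpha\le\lambda^{-S_t(g)/2}\,\sup_{u\in\mathbb R}\exp\big(\alpha+\tfrac12um_t\ln\lambda-\alpha c\tau^u\big).$$

The supremum is attained where $\tau^u$ is a constant multiple of $m_t$, so it is at most $\exp(C_{p,\alpha}m_t\ln(2m_t))=\exp(o(n_t))$. Taking expectations proves the first claim.

For $\delta>0$, (5) and Chernoff's bound give $\mathbb P(W_t\ge(q+\delta)n_t)\le2^t\exp(-2\delta^2n_t)$, which is summable in $t$. Hence $\liminf S_t(g)/n_t\ge\theta$ almost surely. Since $m_t\le\log_2(n_t+1)+1$, Theorem 1 proves the second claim. ∎

## C LOWER BOUNDS

Let $g_0(x)=\frac32(\frac12-x)$ and $\|u\|_k=\sup_{0\le i\le k}\sup_{x\in[0,1]}|u^{(i)}(x)|/i!$. If $\|g-g_0\|_k\le1/2$, then $g\in\mathcal G$, $|g'|\le2$, and $|g|\le5/4$. Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

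### C.1 Proof of Theorem 5(a)

We first adapt the classical adversary for exact evaluations. Given the $j$th query $x_j$, let $P_j$ be the product of the $\min(k,j-1)$ smallest distances $|x_j-x_i|$ with $i<j$. We claim there is a function $u_j$ that vanishes at $x_1,\dots,x_{j-1}$ and satisfies

$$\|u_j\|_k\le2^{-j-1},\qquad|u_j(x_j)|\ge c^jP_j .$$

If $P_j=0$, take $u_j=0$. Otherwise there are two cases.

- If $j-1\le k$, rescale $\prod_{i<j}(x-x_i)$, whose norm is at most $2^{j-1}$.
- If $j-1>k$, let $R$ be the $k$th smallest distance and rescale $R\,\chi((x-x_j)/R)\prod(x-x_i)$, where the product is over the $k-1$ nearest earlier queries. For $i\le k$, the $i$th derivative of this function is at most $CR^{k-i}\le C$ in absolute value.

Set $g_j=g_{j-1}\pm u_j$ and answer $z_j=g_j(x_j)$, choosing the sign so that $|z_j|\ge c^jP_j$. Each $g_j$ lies in $\mathcal G$ and matches all answers so far.

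Put $\ell_j=\ln(4/|z_j|)\ge0$. Either $|z_j|\ge|z_i|/2$ for some $i<j$, or $|x_j-x_i|\ge|z_i-z_j|/2\ge|z_i|/4$ for all $i<j$. In both cases, $\ell_j$ is at most $Cj$ plus the sum of the $\min(k,j-1)$ largest earlier $\ell_i$. Hence $\ell_j\le B_j$ for the increasing sequence defined by

$$B_j=Cj+\sum_{i=\max(1,j-k)}^{j-1}B_i .$$

Solving this linear recursion gives $B_j\le\sum_{i\le j}Ci\,\tau^{j-i}=O(\tau^j)$.

Let $N=\max(n-2e,0)$, and answer the first $N$ queries in this way. Construct $g_{N+1}$ by treating $x(g_N)$ as one more query. Then $g_N$ and $g_{N+1}$ both match the first $N$ answers, and their roots are at least $2\exp(-B_{N+1})$ apart.

At most $2e$ queries remain. Answer at most $e$ of them from $g_N$ and at most $e$ from $g_{N+1}$. Each of the two functions then has at most $e$ wrong outputs, and the estimate is at least $\exp(-B_{N+1})$ from one of the two roots. ∎

### C.2 Proof of Theorem 5(b)

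**A random function.** Let $r_0=1/4$ and $r_{j+1}=a\,r_j^{k+1}$, where $a>0$ is small and depends only on $k$. For independent fair signs $b_0,b_1,\dots$, put $y_0=1/2$, $y_{j+1}=y_j+2b_jr_{j+1}$, and

$$g_b(x)=g_0(x)+3\sum_{j\ge0}b_jr_{j+1}\,\chi\big((x-y_j)/r_j\big).$$

The $j$th term has norm at most $Ca\,r_j$. For small $a$ we therefore have $\|g_b-g_0\|_k\le1/2$ and $3r_{j+1}\le r_j/2$. The point $x^*=\lim y_j$ satisfies $|x^*-y_j|\le r_j/2$ for all $j$. Every cutoff equals one there, so $x^*$ is the root.

The intervals $I_j=(y_j-r_j,y_j+r_j)$ are nested. The first $j$ signs determine $I_j$, and the two possibilities for $I_{j+1}$ are disjoint. Let $H(x)=\min\{j:x\notin I_j\}$. Then $g_b(x)$ depends only on the first $H(x)$ signs, and

$$\mathbb P\big(H(x)>j+i\mid b_0,\dots,b_{j-1}\big)\le2^{-i},\qquad|x-x^*|\ge r_{H(x)}/2. \tag{6}$$

**The noise.** Put $D=\lceil2\log_2(2/\theta)\rceil$ and $T=\lfloor(8\theta D)^{-2}\rfloor$. Suppose first that $T\ge1$, so that $\theta D\le1/8$.

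We divide time into phases. When a phase begins, some number $J$ of the signs are *exposed*, and the others are fair and independent of the history. Initially $J=0$. Call a query $x$ *deep* if $H(x)>J+D$.

Let $V(x)$ be the set of values $g_b(x)$ over all $b$ that extend the exposed signs and for which $x$ is not deep. Then $|V(x)|\le2D$. Indeed, if $H(x)\le J$ there is one value. Otherwise $H(x)=j$ for one of $D$ indices $j$, and $x\in I_{j-1}$ determines all but the last of the first $j$ signs.

A deep query is answered exactly. For any other query, the oracle returns

- each element of $V(x)$ with probability $\theta$;
- the value $2$ with probability $q-\theta\,\#\{v\in V(x):v>g_b(x)\}$;
- the value $-2$ with probability $q-\theta\,\#\{v\in V(x):v<g_b(x)\}$.

These probabilities are positive and sum to $\theta+2q=1$. The noise satisfies (1) for every fixed $b$.

A phase ends at its first deep query or after $T$ queries, whichever comes first. We then expose the first $J'=\max\{J+D,H(x)\}$ signs, where $x$ is the last query. Until that query is answered, the history depends only on the first $J+D$ signs. By (6), $J'-J$ has conditional mean at most $D+2$ and geometric tails. The unexposed signs remain fair and independent of the history.

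**Phases are long.** Let $Q_x$ give mass $\theta$ to each element of $V(x)$ and split the remainder equally between $\pm2$. This law does not depend on the unexposed signs. If all answers were drawn from it, (6) would bound the probability of a deep query in the phase by $T2^{-D}\le1/4$.

For a query that is not deep, the true law differs from $Q_x$ only at $\pm2$. There the difference is at most $\theta D$, and $Q_x$ has mass at least $3/8$. The Kullback–Leibler divergence is at most the chi-square divergence, which is at most $8\theta^2D^2$.

Stop both experiments at the first deep query. By the chain rule and Pinsker's inequality, their total variation distance is at most $2\theta D\sqrt T\le1/4$. Thus each phase has length $T$ with conditional probability at least $1/2$.

If instead $(8\theta D)^{-2}<1$, set $T=1$, answer every query exactly, and expose signs by the same rule. The conclusions about $J'-J$ and the phase length still hold. In both cases $1/T\le128\,\theta^2D^2$.

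**Conclusion.** Let $J_n$ be the number of exposed signs after $n$ calls. The martingale strong law gives $\limsup J_n/n\le2(D+2)/T$ almost surely. Given the history and the first $J_n+D$ signs, the remaining signs are fair. By (6) and the Borel–Cantelli lemma, $H(\hat X_n)\le J_n+D+\lceil2\log_2n\rceil$ for all large $n$. Since $\ln(1/r_j)\le C(k+1)^j$, the second part of (6) yields

$$\limsup_n\frac{\ln K_n}{n}\le\frac{2(D+2)\ln(k+1)}{T}\le C\theta^2\ln^3(2/\theta).$$

By Fubini's theorem, this holds almost surely for some fixed $b$. ∎

### C.3 Proof of Theorem 5(c)

Let $g_\pm(x)=\frac12\pm\frac14-x$. Under $g_\pm$, let the noise be $0$ with probability $p$ and $\mp\frac12$ with probability $q$. Each output equals either $g_+(X_n)$ or $g_-(X_n)$. Whatever the queries, the indicators of the first outcome are iid Bernoulli, with mean $p$ under $g_+$ and mean $q$ under $g_-$. Call their joint laws $P_+$ and $P_-$.

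Every estimate is at least $1/4$ from one of the two roots. The sum of the two $\alpha$th moments is therefore at least

$$4^{-\alpha}\sum_y\min\{P_+(y),P_-(y)\}\ge4^{-\alpha}\binom n{\lfloor n/2\rfloor}p^{\lfloor n/2\rfloor}q^{\lceil n/2\rceil}\ge c_{p,\alpha}\,\frac{\rho^n}{\sqrt n}.\qquad∎$$

### C.4 Proof of Proposition 6

Condition on the policy's randomization. Almost surely the root is never queried, so the signs are independently correct with probability $p$. Let $P(y\mid x)$ be the probability of the sign sequence $y\in\{\pm1\}^n$ when the root is $x$, and let $\hat x_y$ be the resulting estimate.

Fix $\delta>0$. By the strong law, the observed sequence $Y$ satisfies $P(Y\mid x^*)\le2^{-n(1-r(p)-\delta)}$ for all large $n$. Summing over $y$ and integrating over $x$, the probability that this inequality holds together with $K_n\ge n(r(p)+2\delta)$ is at most $2^{1-n\delta}$. The Borel–Cantelli lemma gives the first claim.

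For almost every $x$ we have $\sum_y\sqrt{P(y\mid x)}=(\sqrt p+\sqrt q)^n$. Integrating over $x$ and applying the Cauchy–Schwarz inequality,

$$(1+\rho)^n\le\big(\mathbb E|\hat X_n-x^*|+4^{-n}\big)\sum_y\int_0^1\frac{dx}{|x-\hat x_y|+4^{-n}} .$$

The last sum is at most $2^{n+1}\ln(1+4^n)$, which gives the second claim. ∎

## D PROOF OF THEOREM 7

Let $r_0=1$ and $r_{j+1}=2\eta+r_j^2/8$. This sequence decreases. Let $J$ be the first index with $r_J\le8\eta$. For $j<J$ we have $r_{j+1}\le r_j/2$. For $j+1<J$ we have $r_{j+1}\le r_j^2/6$, so $J\le C+\log_2\ln(1/\eta)$.

The policy keeps a point $x$ and a level $j$, starting from any $x$ and $j=0$. Each step proceeds as follows.

1. Lay a regular grid with $\lceil L\sqrt{8d}\,\rceil$ cells per side on the box $B=\{y\in[0,1]^d:\|y-x\|\le r_j\}$.
2. At each node, take the coordinatewise median of $C_d\theta^{-2}$ outputs. Let $\tilde g$ be the piecewise multilinear interpolant of these medians.
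3. If some $y\in B$ has $\|\tilde g(y)\|\le\eta+r_j^2/16$, *accept*: set $x=y$ and $j=\min(j+1,J)$. Otherwise *reject*: set $j=\max(j-1,0)$.

Call a step *sound* if every median is within $\eta$ of the true value. For large enough $C_d$, each step is sound with conditional probability at least $31/32$. Multilinear interpolation with spacing $h$ has error at most $dL^2h^2/8$. In a sound step, therefore, $\|\tilde g-g\|\le\eta+r_j^2/16$ on $B$. Such a step accepts whenever $x^*\in B$, and any point it accepts is within $r_{j+1}$ of $x^*$.

Let $b$ be the largest $i\le j$ with $\|x-x^*\|\le r_i$, and put $\Phi=2b-j$. Then $\Phi\le J$, and initially $\Phi=0$. There are three cases.

- A sound acceptance makes $b$ equal to the new level. A sound rejection implies $b<j$ and lowers $j$ without changing $b$. Either way the new $\Phi$ is at least $\min(\Phi+1,J)$.
- An unsound acceptance leaves the point within $r_b+r_j\le2r_b$ of $x^*$. So $b$ falls by at most one, and $\Phi$ falls by at most three.
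- An unsound rejection lowers $\Phi$ by at most one.

Run $N>4J$ steps, and let $F$ be the number of unsound ones. At most $J+3F$ sound steps start with $\Phi<J$, so at most $J+4F$ steps do in total. By the Azuma–Hoeffding inequality, $F\le N/16$ with probability at least $1-\exp(-N/512)$.

On that event, more than half of the steps start with $\Phi=J$, and hence at a point within $8\eta$ of $x^*$. The coordinatewise median of the $N$ starting points is then also within $8\eta$ of $x^*$. Taking $N=4J+\lceil512\ln(1/\delta)\rceil$ completes the proof. ∎
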